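# A Short Proof of Convergence for Reweighted Sum-Product Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Roosta, Wainwright and Sastry showed that the reweighted sum-product algorithm converges on a binary pairwise Markov random field when a certain non-negative matrix $M$, which depends on the interactions and the observations, has spectral radius below one. We give a shorter proof. The gaps between the upper and lower limits of the messages form a vector $w$, a one-variable integral shows that $w\le Mw$, and so $w=0$. The same lines cover spectral radius equal to one, asynchronous schedules, and uniqueness of the fixed point. The argument extends to any finite state space. The original technical report needs two corrections, to a constant in the binary theorem and to the weights in the multinomial theorem, and we show by example that both statements fail without them.

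**Keywords:** belief propagation; reweighted message-passing; spectral radius; asynchronous iteration.

## 1 Introduction

The sum-product algorithm approximates the marginals of a Markov random field by passing messages along the edges of its graph. Its reweighted versions [2, 3] attach an exponent to each edge. When the graph has cycles the messages may oscillate forever, so one wants conditions on the model that exclude this.

For the ordinary algorithm, Tatikonda and Jordan [4] obtained such conditions from Gibbs measures on the computation tree. Ihler et al. [5] tracked message errors through a nonlinear recursion. Mooij and Kappen [6] gave spectral radius conditions, including one for binary models that accounts for observations. Roosta et al. [1, Theorem 2] proved the observation-dependent condition for general edge weights, which is our subject, and Liu et al. [7] adapted their proof to another family of updates. The proofs in [1, 6, 7] follow one plan. They bound the Jacobian of the full update map and apply a multivariate mean value theorem. They then construct the limit, either from a Cauchy sequence or by applying Banach's theorem to an iterate of the map. Asynchronous schedules are usually handled by a further theorem on chaotic relaxation [8, 9].

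Our contribution is a proof that needs none of these steps. We keep two scalar facts from the earlier work, namely the range and the slope of a single message, and reprove each in a line. The rest is replaced by one inequality for the amplitudes with which the messages oscillate. Comparing upper and lower limits is a classical device for difference equations (see, e.g., [10]), and we claim only its application here. Since the argument does not go through a rate of convergence, it also reaches spectral radius one, where the threshold is sharp.

Section 2 fixes notation, and Section 3 contains the main theorem and its complete proof. Section 4 treats larger state spaces. Section 5 gives the examples, and Section 6 concludes. All numbered references to [1], including the corrections, concern the technical report. We make no claim about the wording of the later journal version.

## 2 Background

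### 2.1 Pairwise models

Let $(V,E)$ be a finite graph, and let $N(t)$ be the set of neighbors of $t$. Each node carries a variable with $m$ states, and the joint law is

$$p(x)\;\propto\;\exp\Big\{\sum_{t\in V}\theta_t(x_t)+\sum_{(s,t)\in E}\theta_{st}(x_s,x_t)\Big\}$$

with real-valued potentials. Each edge has a weight $\rho_{st}\in(0,1]$.

### 2.2 Reweighted updates and schedules

The letters $e,f$ denote directed edges, and $e$ is always $(t\to s)$. Put

$$A_{ef}:=\begin{cases}\rho_{vt}&\text{if } f=(v\to t),\ v\ne s,\\ -(1-\rho_{st})&\text{if } f=(s\to t),\\ 0&\text{otherwise.}\end{cases}$$

The reweighted sum-product algorithm [2] updates positive, normalized messages $\mu_e$ by the rule

$$\mu_e^{\rm new}(x_s)\;\propto\;\sum_{x_t}\exp\Big\{\frac{\theta_{st}(x_s,x_t)}{\rho_{st}}+\theta_t(x_t)\Big\}\prod_f\mu_f(x_t)^{A_{ef}}.\tag{1}$$

The choice $\rho\equiv1$ gives the ordinary algorithm. The recursion analyzed in [1, Eq. (12)] has $+(1-\rho_{st})$ in place of $-(1-\rho_{st})$. Our convergence proofs use only $|A_{ef}|$, so they cover both signs.

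A *run* is a sequence of message vectors with the following property. For each $e$ and all large $n$, message $e$ at time $n$ results from applying (1) to the messages at some time $\tau_e(n)<n$, where $\tau_e(n)\to\infty$. Parallel updating is the case $\tau_e(n)=n-1$. Any schedule that updates every message infinitely often also produces a run.

## 3 Convergence Analysis for Binary Models

In this section the states are $\pm1$, and the potentials are $\theta_tx_t$ and $\theta_{st}x_sx_t$. Write $z_e=\log(\mu_e(1)/\mu_e(-1))$ and $\phi_e=2\theta_{st}/\rho_{st}$. Dividing the two components of (1) gives

$$z_e^{\rm new}=H(u_e;\phi_e),\qquad u_e:=2\theta_t+\sum_fA_{ef}z_f,\qquad H(u;\phi):=\log\frac{\exp(u+\phi)+1}{\exp(u)+\exp(\phi)}.\tag{2}$$

The derivative of $H$ in $u$ is

$$G(u;\phi):=\frac{\exp(u+\phi)}{1+\exp(u+\phi)}-\frac{\exp(u-\phi)}{1+\exp(u-\phi)}=\frac{\sinh\phi}{\cosh\phi+\cosh u}.\tag{3}$$

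The last form, which also appears in [7], shows that $H(\cdot\,;\phi)$ is monotone. For $\phi\neq0$ it also shows that $|G|$ is strictly decreasing in $|u|$.

### 3.1 The convergence theorem

For each directed edge, define

$$D_e:=2|\theta_t|-\sum_f|A_{ef}||\phi_f|=2\Big\{|\theta_t|-\sum_{v\in N(t)\setminus s}|\theta_{vt}|-(1-\rho_{st})\frac{|\theta_{st}|}{\rho_{st}}\Big\},\tag{4}$$

and set

$$L_e:=G\big(\max(D_e,0);|\phi_e|\big),\qquad M_{ef}:=L_e|A_{ef}|.\tag{5}$$

We write $r(M)$ for the spectral radius of $M$.

**Theorem 1.** *If $r(M)\le1$, then the updates (2) have exactly one fixed point, and every run converges to it.*

**Remarks:** Theorem 2 of [1] asserts convergence of the parallel updates when $r(M)<1$, with $L$ and $M$ as in (5). Appendix A of [1] obtains $D_e$ by subtracting from $2|\theta_t|$ a bound on $|\sum_fA_{ef}z_f|$ over $|z_f|\le|\phi_f|$. Carried out correctly, this gives (4). The formula printed as [1, Eq. (8)] has an extra factor $\rho_{vt}$ in the sum and the opposite sign on the last term. It agrees with (4) when $\rho\equiv1$, but in general it makes the statement false (Section 5.1).

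The only outside result we need, beyond elementary calculus, is that the powers of a matrix with spectral radius below one tend to zero.

### 3.2 Proof of Theorem 1

Fix a run, so that for large $n$ we have $z_e^n=H(u_e^n;\phi_e)$ with $u_e^n=2\theta_t+\sum_fA_{ef}z_f^{\tau_e(n)}$.

The number $\exp H(u;\phi)$ is an average of $\exp(\phi)$ and $\exp(-\phi)$, with weights proportional to $\exp(u)$ and $\exp(\phi)$. Hence $|H(u;\phi)|\le|\phi|$. So $u_e^n$ eventually lies in the closed interval $I_e$ with center $2\theta_t$ and radius $\sum_f|A_{ef}||\phi_f|$. This interval is at distance $\max(D_e,0)$ from the origin. By (3), $|G(\cdot\,;\phi_e)|\le L_e$ on $I_e$, with equality at only one point unless $\phi_e=0$.

Let $w_e:=\limsup_n z_e^n-\liminf_n z_e^n$, and let $a_e\le b_e$ be the lower and upper limits of $u_e^n$. Since $H(\cdot\,;\phi_e)$ is continuous and monotone,

$$w_e\;=\;\int_{a_e}^{b_e}|G(u;\phi_e)|\,du\;\le\;L_e(b_e-a_e)\;\le\;L_e\sum_f|A_{ef}|\,w_f\;=\;(Mw)_e.\tag{6}$$

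The second inequality holds because $\limsup$ is subadditive and $\tau_e(n)\to\infty$.

If $w_e>0$, then $\phi_e\ne0$ and $a_e<b_e$, so the first inequality is strict. There are finitely many edges, so $w\le cMw$ entrywise for some $c\in(0,1)$. As $M$ is non-negative and $r(cM)<1$,

$$0\le w\le(cM)^kw\longrightarrow0\qquad(k\to\infty).\tag{7}$$

Thus $w=0$, and the run converges.

The limit is a fixed point by continuity. A sequence that alternates between two fixed points is a run, with $\tau_e(n)=n-2$. It therefore converges, so the two fixed points are equal. $\square$

### 3.3 Convergence rates

Although the proof uses no rate, the usual geometric bound for $r(M)<1$ can be read off from it.

**Corollary 2.** *Let $z^*$ be a fixed point. The parallel updates satisfy $|z^{n+1}-z^*|\le M|z^n-z^*|$ entrywise for all $n\ge1$.*

*Proof.* The values of $u_e$ computed from $z^n$ and from $z^*$ both lie in $I_e$, where $H(\cdot\,;\phi_e)$ has slope at most $L_e$ in absolute value. They differ by at most $\sum_f|A_{ef}||z_f^n-z_f^*|$. $\square$

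## 4 Extension to General Discrete Models

Now let the states be $0,\dots,m-1$. As in [1], we normalize the potentials so that $\theta_t(0)=\theta_{st}(i,0)=\theta_{st}(0,k)=0$. This does not affect convergence: by (1), moving a function $g(x_s)$ from $\theta_{st}$ to $\theta_s$ only multiplies $\mu_{t\to s}$ by $\exp(-g/\rho_{st})$.

Vectors in $\mathbb R^{m-1}$ are given an extra coordinate, with index $0$ and value $0$. Put $z_e(i)=\log(\mu_e(i)/\mu_e(0))$ and $J_e(i,k)=\theta_{st}(i,k)/\rho_{st}$, where $i$ is the state of $s$ and $k$ that of $t$. Then (1) becomes

$$z_e^{\rm new}=H_e(u_e),\qquad u_e=\theta_t+\sum_fA_{ef}z_f,\qquad H_e(u)(i):=\log\frac{\sum_k\exp(J_e(i,k)+u(k))}{\sum_k\exp(u(k))}.\tag{8}$$

Let $P_i$ be the probability distribution on states with $P_i(k)\propto\exp(J_e(i,k)+u(k))$. The derivative $H_e'(u)$ is the matrix with entries $P_i(k)-P_0(k)$ for $i,k\ge1$.

### 4.1 The general theorem and its consequences

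Define the box

$$B_e:=\Big\{u\in\mathbb R^{m-1}:\ |u(k)-\theta_t(k)|\le\sum_f|A_{ef}|\max_j|J_f(k,j)|\ \text{ for all }k\Big\}.$$

**Theorem 3.** *Fix a norm on $\mathbb R^{m-1}$. Let $L_e$ bound the operator norm of $H_e'(u)$ over $u\in B_e$, and put $M_{ef}=L_e|A_{ef}|$. If $r(M)\le1$, then the updates (8) have exactly one fixed point, and every run converges to it.*

**Remarks:** The proof, in Appendix A, is that of Theorem 1 with diameters in place of gaps. Theorem 6 of [1] uses a different weight. As derived in [1, Appendix B], it is the largest absolute *entry* of $H_e'(u)$, maximized over a box that contains $B_e$ and equals it when $\rho\equiv1$. Call this weight $\ell_e$. For $m=2$ it bounds the operator norm, so Theorem 3 contains that case. For larger $m$ it need not, and Section 5.2 shows that the statement with $\ell_e$ is false in general. Part (a) below repairs it.

**Corollary 4.** *The conclusion of Theorem 3 holds if $r(M)\le1$ for either of the following choices of weights:*

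*(a) $L_e=(m-1)\,\ell_e$;*

*(b) $L_e=\tanh(\Delta_e/4)$, where $\Delta_e:=\max_{i,j,k,l}\{J_e(i,k)-J_e(j,k)-J_e(i,l)+J_e(j,l)\}$.*

*Proof.* For (a), use the maximum norm.

For (b), use $\|g\|=\max_kg(k)-\min_kg(k)$, with $k=0$ included. Fix states $i,j$, and let $S=\{k:P_i(k)>P_j(k)\}$. Coordinate $i$ of $H_e'(u)g$ minus coordinate $j$ equals

$$\sum_k\big(P_i(k)-P_j(k)\big)g(k)\;\le\;\big(P_i(S)-P_j(S)\big)\|g\|.$$

We may assume that $S$ is non-empty. The values of $\log(P_i(k)/P_j(k))$ differ from one another by at most $\Delta_e$. Hence the log-odds of $S$ under $P_i$ and $P_j$ can be written as $x+\phi$ and $x-\phi$, with $0<\phi\le\Delta_e/2$. By (3),

$$P_i(S)-P_j(S)=G(x;\phi)\le G(0;\phi)=\tanh(\phi/2)\le\tanh(\Delta_e/4).\qquad\square$$

The weight in (b) is Birkhoff's contraction coefficient [11], and its derivation through total variation is known; see [12] and [13, Appendix A]. Part (b) implies Corollary 7 of [1]. Indeed, the hypothesis there says that the matrix $(|A_{ef}|L_f)$ has row sums below one, and this matrix has the same spectral radius as $M$.

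## 5 Examples

These examples justify the two corrections and show that the threshold is sharp. They play no part in the proofs above, and all use parallel updates.

The function $H$ is odd in each argument, and $H(u;2)\ge2-\exp(2-u)$. Since $\exp(-3/2)<1/4$, it follows that

$$H(u;-2)\le-\tfrac74\ \text{ if } u\ge\tfrac72,\qquad H(u;-2)\ge\tfrac74\ \text{ if } u\le-\tfrac72.\tag{9}$$

### 5.1 The constant in the binary theorem

Take the complete graph on 30 nodes, with $\theta_t=10$, $\theta_{st}=-1/2$ and $\rho_{st}=1/2$. Starting from uniform messages ($z=0$), all messages stay equal and follow

$$z^{\rm new}=H(20+\kappa z;-2),$$

where $\kappa=13.5$, or $\kappa=14.5$ with the sign in [1, Eq. (12)]. By (9), any $z\ge0$ is sent to a value at most $-7/4$, and any $z\le-7/4$ is sent to a value at least $7/4$. The messages do not converge.

However, [1, Eq. (8)] gives $D_e=7$, or $D_e=5$ if only its sign is corrected. Either value yields a spectral radius of at most $14.5\,G(5;2)<0.68$. Formula (4) gives $D_e=-9$ and $r(M)=14.5\tanh1>1$.

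### 5.2 The weights in the multinomial theorem

Take the complete graph on 4 nodes, with $\rho\equiv1$ and $m=q+1$. For non-zero states $i,k$, set $\theta_t(k)=6-\log q$ and $\theta_{st}(i,k)=-4$. This is a binary model with one state split into $q$ copies.

Starting from uniform messages, all $z_e(i)$ with $i\neq0$ share a value $z$, and (8) reads

$$z^{\rm new}=\log\frac{1+\exp(2+2z)}{1+\exp(6+2z)}.$$

With $y=z+2$ this is $y^{\rm new}=H(2y;-2)$, started at $y=2$. By (9), $y$ alternates in sign with $|y|\ge7/4$, whatever the value of $q$.

On $B_e$ we have $|u(k)-\theta_t(k)|\le8$. So $0<P_i(k)\le\exp(u(k))\le\exp(14)/q$ for all $i$ and all $k\ne0$, and hence $\ell_e\le\exp(14)/q$. The matrix $(\ell_e|A_{ef}|)$ therefore has spectral radius at most $2\exp(14)/q$, which tends to zero as $q\to\infty$. Thus Theorem 6 of [1] fails for large $m$, and the factor in Corollary 4(a) must grow linearly in $m$.

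The failure persists if the weights are computed literally from [1, Eqs. (24)–(26)]. There the first argument of $G$ tends to infinity with $q$, uniformly on the box, while the second stays bounded. So those weights also tend to zero.

### 5.3 Sharpness of the threshold

On a $d$-regular graph with $d\ge3$, take a binary model with $\rho\equiv1$, $\theta_t=0$ and $\theta_{st}=-\beta<0$. Then $r(M)=(d-1)\tanh\beta$. This is the slope at $0$ of the bounded odd function $y\mapsto H((d-1)y;2\beta)$. If $r(M)>1$, that function has a fixed point $y>0$, and messages started at $y$ alternate between $y$ and $-y$. So the constant $1$ in Theorem 1 cannot be increased.

## 6 Discussion

The proof gives a direct reason for the spectral condition. If the messages fail to converge, their amplitudes form a non-zero, non-negative vector that $M$ enlarges by a factor greater than one, and this forces $r(M)>1$.

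The observations enter only through the intervals $I_e$. Any smaller closed intervals that eventually contain the quantities $u_e^n$ may be used instead, with $L_e$ the maximum of $|G(\cdot\,;\phi_e)|$ on them. The iterated intervals of Mooij and Kappen [6] are one such choice.

## A Proof of Theorem 3

By (8), $\exp H_e(u)(i)$ is an average of the numbers $\exp J_e(i,k)$, so $|H_e(u)(i)|\le\max_k|J_e(i,k)|$ for all $u$. Along any run, $u_e^n$ therefore eventually lies in the compact convex set $B_e$.

Let $w_e:=\limsup_{n,n'\to\infty}\|z_e^n-z_e^{n'}\|$. By compactness and continuity, there are limit points $a,b\in B_e$ of $(u_e^n)$ with $w_e=\|H_e(b)-H_e(a)\|$. Choose a linear functional $\lambda$ of norm one with $\lambda(H_e(b)-H_e(a))=w_e$, and put $g(x):=\lambda\big(H_e(a+x(b-a))\big)$ for real $x$. Then $g'\le L_e\|b-a\|$ on $[0,1]$, so

$$w_e=\int_0^1g'(x)\,dx\;\le\;L_e\|b-a\|\;\le\;L_e\sum_f|A_{ef}|\,w_f=(Mw)_e.$$

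The second inequality follows from the triangle inequality and $\tau_e(n)\to\infty$.

Suppose that $w_e>0$ and that the first inequality is an equality. Then $g'=w_e$ on $[0,1]$, and hence on all of $\mathbb R$, because $g$ is real analytic. This is impossible, since $g$ is bounded.

So $w_e<(Mw)_e$ whenever $w_e>0$, and $w\le cMw$ for some $c\in(0,1)$. By (7), $w=0$, and the run converges. The limit is a fixed point by continuity. It is the only one, because a sequence alternating between two fixed points is a run. $\square$
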